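\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{One-Step Recoupling: An Elementary Proof of the\\ Wasserstein Bound for Mixed-Type Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cha, Lee, Ko, and Kim showed that the excess endpoint risk of a mixed-type flow matching model controls the Wasserstein error of its samples. Their proof compares the learned trajectories with trajectories of the true velocity field, which it obtains from the continuity equation and the superposition principle. We prove the same theorem, with the same hypotheses and constants, without these trajectories. At each time we couple the learned state afresh to the straight interpolation, so that the unpredictable part of the interpolation velocity is orthogonal to the rest of the error. The Pythagorean identity then gives a one-step estimate, and a scalar differential inequality finishes the proof. From optimal transport we use only the definition of $W_2$ and its triangle inequality.
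\end{abstract}

\section{Introduction}

Flow matching fits a velocity field by regression and produces samples by solving the resulting ordinary differential equation \citep{lipman,liu,albergo}. Its variational form predicts the endpoint of the path instead, which allows a squared loss for numerical columns and a cross-entropy loss for categorical ones \citep{eijkelboom,guzman}. In their work on the FUSE architecture, \citet[Theorem~1]{cha} bound the Wasserstein error of such a model by the square root of its excess risk, plus an early-stopping term.

The difficulty is that the data are only assumed to have a second moment. The usual argument runs the true and learned equations from one starting point and applies Gr\"onwall's inequality. It needs solutions of the true equation with the correct marginal laws, and the true field need not be globally Lipschitz. Earlier bounds secure these solutions through additional hypotheses \citep{albergo,benton}. \citet{cha} obtain them from the superposition principle, which represents a weak solution of the continuity equation by a measure on paths.

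We show that no such solutions are needed. The Wasserstein distance at time $t$ depends only on two marginal laws, so a different coupling may be used at every time. This freedom lets us compare the learned flow directly with the straight lines used in training. The paper makes two contributions.
\begin{enumerate}
\item We bound the Wasserstein error after one Euler step by a single orthogonal decomposition in $L^2$ (Proposition~\ref{prop:step}).
\item We deduce the theorem of \citet{cha} in full. The proof uses no continuity equation, true flow, superposition principle, optimal plan, or formula for the derivative of $W_2$.
\end{enumerate}
The coupling device has precedents in other settings, which are credited in Appendix~\ref{app:related}.

\section{Mixed-Type Flow Matching}
\label{sec:setting}

We work in the setting of \citet{cha}. Write $|\cdot|$ for the Euclidean norm and $\|\xi\|=(\E|\xi|^2)^{1/2}$ for the $L^2$ norm of a random vector. For laws $p,q$ with finite second moments, $W_2(p,q)$ is the infimum of $\|\xi-\zeta\|$ over all pairs with $\xi\sim p$ and $\zeta\sim q$. It satisfies the triangle inequality \citep[Chapter~6]{villani}.

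\subsection{Interpolation}

A data point $X_1\sim p_1$ in $\R^D$ consists of a numerical block $X_1^{\mathrm{num}}$ and the one-hot encodings of labels $C^{(k)}\in\{1,\dots,K_k\}$, for $k=1,\dots,d_{\mathrm{cat}}$. The source $X_0\sim p_0=\mathcal N(0,I_D)$ is independent of $X_1$. Put
\[
V=X_1-X_0,\qquad X_t=X_0+tV,\qquad U_t=\E[V\mid X_t],
\]
and let $p_t$ be the law of $X_t$. Thus $U_t$ is the true velocity field evaluated at $X_t$. We treat it only as a random vector.

\subsection{Endpoint Risk}

At $(t,x)$ the model outputs a numerical prediction $\mu_t(x)$ and probability vectors $\pi_{k,t}(x)$. We suppress the network parameter. The concatenation $\widehat m_t(x)\in\R^D$ of the outputs defines the learned field
\[
v_t(x)=\frac{\widehat m_t(x)-x}{1-t}.
\]
Fix $T\in(0,1)$, and let $\tau$ be a random time with density $\rho$ on $[0,T]$, independent of $(X_0,X_1)$. For a variance schedule $\nu_t>0$, the risk is
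\[
\mathcal R_T=\E\Bigg[\frac{|X_1^{\mathrm{num}}-\mu_\tau(X_\tau)|^2}{2\nu_\tau}
-\sum_{k=1}^{d_{\mathrm{cat}}}\log\pi_{k,\tau}(X_\tau)_{C^{(k)}}\Bigg].
\]
The excess risk $\mathcal E_T$ is $\mathcal R_T$ minus the Bayes risk, which is the least risk of a measurable predictor. The generated law $\widehat p_t$ is the law of $Y_t$, where
\begin{equation}
Y_t=Y_0+\int_0^t v_s(Y_s)\,ds,\qquad Y_0\sim p_0.
\label{eq:ode}
\end{equation}

\section{Proposed Coupling}
\label{sec:coupling}

A direct comparison of $Y_t$ with $X_t$ leads to the error $\|v_t(X_t)-V\|$. This is too large, since it includes the residual $V-U_t$ even when the model is perfect. The quantity that the excess risk controls is
\[
\varepsilon(t)=\|v_t(X_t)-U_t\|.
\]
We therefore look for a coupling in which the residual has no first-order effect.

Fix $t$, a law $q$, and any coupling of $p_t$ and $q$. Conditioning on the first coordinate, write the coupling as $p_t(dx)\,\kappa(x,dz)$ for a probability kernel $\kappa$. First draw $(X_0,X_1)$, and then draw $Z$ from $\kappa(X_t,\cdot)$. The pair $(X_t,Z)$ has the prescribed joint law. For every bounded Borel function $\varphi$, the definition of $U_t$ gives
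\[
\E\big[(V-U_t)\,\varphi(X_t,Z)\big]
=\E\Big[(V-U_t)\int\varphi(X_t,z)\,\kappa(X_t,dz)\Big]=0.
\]
In other words,
\begin{equation}
\E[V-U_t\mid X_t,Z]=0.
\label{eq:orth}
\end{equation}
Every coupling can thus be realized, at unchanged cost, so that the residual is orthogonal to all square-integrable functions of the two positions.

\section{Theoretical Analysis}
\label{sec:theory}

We state a one-step estimate and a risk comparison, followed by the theorem that they imply. Appendix~\ref{app:proofs} contains the proofs. The hypotheses throughout are those of \citet[Theorem~1]{cha}.
\begin{itemize}
\item[(H1)] $\|X_1^{\mathrm{num}}\|<\infty$, $\;0<\underline\rho<\rho(t)$, and $0<\underline\nu\le\nu_t\le\overline\nu<\infty$ on $[0,T]$.
\item[(H2)] The map $(t,x)\mapsto v_t(x)$ is measurable, each $v_t$ with $t\in[0,T]$ is $L$-Lipschitz, and $\int_0^T|v_t(0)|\,dt<\infty$.
\end{itemize}
The one-hot blocks are bounded, so $V\in L^2$ and every $\varepsilon(t)$ is finite. Hypothesis (H2) is the standard Carath\'eodory condition under which Equation~\eqref{eq:ode} has a unique absolutely continuous solution, depending continuously on $Y_0$.

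\paragraph{One-Step Stability.}
The first estimate compares an Euler step of the model with an exact step of the interpolation.

\begin{proposition}
\label{prop:step}
Let $0\le t<t+h\le T$. Let $q$ be a law with finite second moment, and let $q^+$ be its image under $z\mapsto z+hv_t(z)$. Then
\[
W_2(q^+,p_{t+h})^2\le\big((1+hL)\,W_2(q,p_t)+h\,\varepsilon(t)\big)^2+h^2\|V\|^2.
\]
\end{proposition}

The residual contributes only the last term. It has order $h^2$ in the squared distance and disappears in continuous time.

\paragraph{Risk Calibration.}
The second estimate converts endpoint risk into velocity error. This step follows \citet{cha}, with a scalar convexity bound in place of Pinsker's inequality, and we prove it in full.

\begin{lemma}
\label{lem:risk}
With $K_{\rho,\nu}=2\max\{\overline\nu,1\}/\underline\rho$,
\[
\int_0^T\varepsilon(t)^2\,dt\le\frac{K_{\rho,\nu}}{(1-T)^2}\,\mathcal E_T.
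\]
\end{lemma}

\paragraph{Generation Error.}
Letting $h\downarrow0$ in Proposition~\ref{prop:step} and applying Lemma~\ref{lem:risk} gives the main result.

\begin{theorem}[\citealp{cha}]
\label{thm:main}
Under \textup{(H1)} and \textup{(H2)},
\[
W_2(\widehat p_T,p_1)\le
\frac{\sqrt{K_{\rho,\nu}\,\Gamma_L(T)}}{1-T}\sqrt{\mathcal E_T}
+(1-T)\,\|X_0-X_1\|,
\]
where $\Gamma_L(T)=\int_0^Te^{2Ls}\,ds$, which equals $(e^{2LT}-1)/(2L)$ for $L>0$ and $T$ for $L=0$.
\end{theorem}

The proof never uses that $X_0$ is Gaussian or independent of $X_1$. It holds as written for any square-integrable source, coupled to the data in any way.

\section{Comparison of Proofs}

Table~\ref{tab:routes} lists the approaches known to us for passing from velocity error to Wasserstein error. Each ends with a Gr\"onwall-type estimate. They differ in what must be established before that estimate applies.

\begin{table}[ht]
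\centering
\small
\begin{tabular}{p{0.17\textwidth}p{0.32\textwidth}p{0.41\textwidth}}
\toprule
Approach & Used in & Main input\\
\midrule
True flow & \citet{albergo,benton,gao} & A flow of the true field with marginals $p_t$, under additional hypotheses\\[2pt]
Superposition & \citet{cha,huang} & The continuity equation, and a representation of its weak solutions on path space\\[2pt]
Derivative of $W_2$ & \citet{kwon}, for diffusion models & Two continuity equations, optimal plans, and the differentiation theorem for $W_2^2$\\[2pt]
Recoupling & This paper & Equation~\eqref{eq:orth} and the Pythagorean identity\\
\bottomrule
\end{tabular}
\caption{Inputs needed to turn velocity error into Wasserstein error.}
\label{tab:routes}
\end{table}

The results in the first row do not cover the hypotheses of Theorem~\ref{thm:main}. The next two approaches are short once their main input is granted, but that input is a substantial theorem. The superposition principle is proved by smoothing the equation, solving the smoothed problem by characteristics, establishing tightness on path space, and identifying the limit \citep[Theorem~8.2.1]{ags}. The general differentiation theorem rests on the theory of tangent vectors to curves of measures \citep[Theorem~8.4.7]{ags}. Proposition~\ref{prop:step} replaces both the cited theorem and the verification of the continuity equation.

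\section{Conclusion}

The Wasserstein bound for mixed-type flow matching follows from one property of conditional expectation, used twice. The regression residual is orthogonal to the prediction error, which identifies the excess risk. After recoupling it is also orthogonal to the transport error, which gives stability. The learned equation is the only one that has to be solved.

\section*{Appendix}
\appendix

\section{Proofs}
\label{app:proofs}

The three statements of Section~\ref{sec:theory} are proved in turn.

\subsection{Proof of Proposition~\ref{prop:step}}

\begin{proof}
Take any coupling of $p_t$ and $q$, and realize it as $(X_t,Z)$ as in Section~\ref{sec:coupling}. Since $X_{t+h}=X_t+hV$,
\[
Z+hv_t(Z)-X_{t+h}=\big[Z-X_t+h\,(v_t(Z)-U_t)\big]-h\,\big[V-U_t\big].
\]
The first bracket is a function of $(X_t,Z)$. Adding and subtracting $hv_t(X_t)$ shows that its norm is at most $(1+hL)\|Z-X_t\|+h\varepsilon(t)$. The second bracket has norm at most $\|V\|$, and it is orthogonal to the first by Equation~\eqref{eq:orth}. As $Z+hv_t(Z)\sim q^+$, the Pythagorean identity gives
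\[
W_2(q^+,p_{t+h})^2\le\big((1+hL)\|Z-X_t\|+h\varepsilon(t)\big)^2+h^2\|V\|^2.
\]
Take the infimum over the coupling.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:risk}}

\begin{proof}
Choose a Borel map $(t,x)\mapsto m_t(x)$ with $m_\tau(X_\tau)=\E[X_1\mid\tau,X_\tau]$. Since $\tau$ is independent of $(X_0,X_1)$ and $\rho>0$, Fubini's theorem gives $m_t(X_t)=\E[X_1\mid X_t]$ for almost every $t$. (Test against $\mathbf 1\{\tau\in I,\,X_\tau\in B\}$, with $I$ Borel and $B$ one of the countably many rational boxes.) From $V=(X_1-X_t)/(1-t)$ we obtain
\begin{equation}
(1-t)\,\varepsilon(t)=\|\widehat m_t(X_t)-m_t(X_t)\|\qquad\text{for almost every }t.
\label{eq:eps}
\end{equation}
In particular, $\varepsilon$ is Lebesgue measurable.

Now condition on $(\tau,X_\tau)$ and omit these arguments. The block $m^{\mathrm{num}}$ of $m$ is the conditional mean of $X_1^{\mathrm{num}}$, and the block $m^{(k)}$ is the conditional law of $C^{(k)}$. Expanding the square and the logarithm, the conditional expected loss of $\widehat m$ equals that of $m$ plus
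\[
\Delta=\frac{|\mu-m^{\mathrm{num}}|^2}{2\nu_\tau}+\sum_k\sum_{j=1}^{K_k}m^{(k)}_j\log\frac{m^{(k)}_j}{\pi_{k,j}}.
\]
The function $s\log s$ has second derivative at least $1$ on $(0,1]$, so Taylor's formula gives
\[
a\log(a/b)\ge(a-b)+\tfrac12(a-b)^2,\qquad a,b\in[0,1].
\]
Here the left side is read as $0$ if $a=0$ and as $+\infty$ if $a>b=0$, and the inequality is immediate in both cases. The linear terms cancel when summed over $j$. Hence
\[
\Delta\ge\frac{|\widehat m-m|^2}{2\max\{\overline\nu,1\}}.
\]
It follows that $m$ is a Bayes predictor. Its risk is at most $\|X_1^{\mathrm{num}}\|^2/(2\underline\nu)+\sum_k\log K_k<\infty$, so $\mathcal E_T=\E\Delta$. By Equation~\eqref{eq:eps},
\[
\mathcal E_T\ge\frac{1}{2\max\{\overline\nu,1\}}\int_0^T\rho(t)(1-t)^2\varepsilon(t)^2\,dt
\ge\frac{(1-T)^2}{K_{\rho,\nu}}\int_0^T\varepsilon(t)^2\,dt.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

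\begin{proof}
We may assume $\mathcal E_T<\infty$. Put $A(t)=\int_0^t|v_s(0)|\,ds$. Since $|v_s(x)|\le|v_s(0)|+L|x|$, Gr\"onwall's inequality bounds $|Y_t|$ on $[0,T]$ by $S=e^{LT}(|Y_0|+A(T))\in L^2$. Therefore
\begin{equation}
|Y_{t+h}-Y_t|\le A(t+h)-A(t)+hLS,\qquad 0\le t<t+h\le T.
\label{eq:incr}
\end{equation}
Let $w(t)=W_2(\widehat p_t,p_t)$, so that $w(0)=0$. The triangle inequality gives $|w(t+h)-w(t)|\le\|Y_{t+h}-Y_t\|+h\|V\|$. By Equation~\eqref{eq:incr}, $w$ is absolutely continuous.

For almost every $t\in(0,T)$, the functions $A$ and $w$ are differentiable at $t$ and, by Fubini's theorem, $\dot Y_t=v_t(Y_t)$ almost surely. Fix such a $t$. For small $h>0$, Equation~\eqref{eq:incr} bounds $|Y_{t+h}-Y_t|/h$ by $A'(t)+1+LS$. Dominated convergence then gives
\[
\|Y_{t+h}-Y_t-hv_t(Y_t)\|=o(h).
\]
Apply Proposition~\ref{prop:step} with $q=\widehat p_t$, for which $q^+$ is the law of $Y_t+hv_t(Y_t)$. By the triangle inequality,
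\[
w(t+h)\le\Big[\big((1+hL)\,w(t)+h\varepsilon(t)\big)^2+h^2\|V\|^2\Big]^{1/2}+o(h).
\]
If $w(t)>0$, the right side is $w(t)+h\,(Lw(t)+\varepsilon(t))+o(h)$. If $w(t)=0$, then $t$ is an interior minimum of $w$, so $w'(t)=0$. In both cases
\[
w'(t)\le Lw(t)+\varepsilon(t).
\]
Multiply by $e^{L(T-t)}$, integrate, and use the Cauchy--Schwarz inequality and Lemma~\ref{lem:risk}:
\[
w(T)\le\int_0^Te^{L(T-t)}\varepsilon(t)\,dt
\le\frac{\sqrt{K_{\rho,\nu}\,\Gamma_L(T)}}{1-T}\sqrt{\mathcal E_T}.
\]
Finally, $W_2(\widehat p_T,p_1)\le w(T)+\|X_T-X_1\|=w(T)+(1-T)\|X_0-X_1\|$.
\end{proof}

\section{Related Work}
\label{app:related}

\paragraph{Wasserstein Bounds for Flow Matching.}
\citet[Proposition~3]{albergo} bound $W_2$ by the velocity error for smooth densities. \citet[Theorem~1]{benton} allow a time-dependent Lipschitz constant and assume that both flows exist and are smooth. \citet{gao} construct the true flow for densities on a cube and use a one-sided Lipschitz bound. \citet{cha} and \citet[Theorem~5.1]{huang} dispense with a deterministic true flow through superposition. Theorem~\ref{thm:main} and its division into risk calibration, stability, and early stopping are due to \citet{cha}. Our contribution is the proof of the stability step.

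\paragraph{Differentiating the Wasserstein Distance.}
Estimating $W_2$ through its time derivative is classical; see \citet[Theorem~8.4.7]{ags} and \citet[Theorem~23.9]{villani}. \citet{kwon} apply this method to score-based models. The inequality $w'\le Lw+\varepsilon$ is also what that method would produce here. We need only an upper bound on $w'$, and both curves of laws already come with random paths, so an explicit coupling suffices.

\paragraph{Couplings with Random Velocities.}
The construction in Section~\ref{sec:coupling} is the standard conditionally independent gluing of two couplings \citep[Chapter~1]{villani}. \citet{css} study measures moved by random velocities, including directional derivatives of $W_2$ and error bounds for Euler schemes. In the analysis of Langevin algorithms, \citet{dk} recouple at every step and separate bias from centered noise, obtaining recursions of the same shape as Proposition~\ref{prop:step}. Transition matching \citep{shaul} redraws $X_1-X_0$ from its conditional law at every step, and recovers the flow matching velocity in the small-step limit when that velocity is Lipschitz. We do not claim these devices as new. Applied to the interpolation itself, they remove the need for true trajectories in Theorem~\ref{thm:main}.

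\end{document}
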